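\documentclass{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{frontmatter}

\title{Cutoff in the Metropolis algorithm for radially symmetric distributions on the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The lazy Metropolis chain for the Erd\H{o}s--R\'enyi random graph with $n$ potential edges and edge probability $p\le 1/2$ has cutoff at $(1-p)n\log n$ with window $n$. We extend this theorem to all positive distributions on $\{0,1\}^n$ whose mass is a non-increasing function of the number of ones, without assuming smoothness or weak dependence. We give a formula for the mixing time from every starting state, and prove that cutoff occurs exactly when the relaxation time is of smaller order than the mixing time. If the mass is also log-concave, there is always cutoff with window $n$, at the same time as for the Erd\H{o}s--R\'enyi model of equal mean density. The criterion for cutoff also holds for the Gibbs sampler. An example shows that it can fail when the mass is not monotone.
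\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $n\ge2$. For $x\in\{0,1\}^n$ we call $S(x):=\sum_i x_i$ the \emph{level} of $x$. A positive distribution $\pi$ on $\{0,1\}^n$ is \emph{radially symmetric} if it is constant on each level. It is then determined by the ratios
$$
\theta_k:=\pi(y)/\pi(x),\qquad S(x)=k,\quad S(y)=k+1,\quad 0\le k<n .
$$
Following Barta \cite{Barta}, we call $\pi$ \emph{unimodal} if $\theta_k\le1$ for all $k$. We call it \emph{log-concave} if $\theta_k$ is non-increasing in $k$. Unimodality concerns the mass of single states. The law $\nu$ of $S$ under a unimodal $\pi$ may have many modes.

A \emph{flip chain} for $\pi$ is a Markov chain $(X_t)$ that moves from a state of level $k$ by flipping any given zero with probability $a_k/(2n)$ and any given one with probability $b_k/(2n)$, and that otherwise stays put. Here $a_k,b_k\in(0,1]$ and $a_k/b_{k+1}=\theta_k$, so the transition kernel $P$ is lazy, irreducible and reversible for $\pi$. Our main example is the \emph{lazy Metropolis chain},
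$$
a_k=\min\{1,\theta_k\},\qquad b_k=\min\{1,1/\theta_{k-1}\}.
$$
For unimodal $\pi$ this means $a_k=\theta_k$ and $b_k=1$. In any flip chain the levels $S_t:=S(X_t)$ form a birth and death chain, reversible for $\nu$, with kernel
$$
Q(k,k+1)=\frac{(n-k)a_k}{2n},\qquad Q(k,k-1)=\frac{kb_k}{2n}.
$$
Subscripts on $P$, $E$ and $\Var$ indicate the initial state, level or distribution.

Write $\|\cdot\|$ for total variation distance, and for $\varepsilon\in(0,1)$ put
$$
d_x(t):=\|P^t(x,\cdot)-\pi\|,\qquad t_x(\varepsilon):=\min\{t:d_x(t)\le\varepsilon\}.
$$
The maxima over $x$ are $d(t)$ and $\tmix(\varepsilon)$, and $\tmix:=\tmix(1/4)$. A sequence of chains indexed by $n$ has \emph{cutoff} if $\tmix(\varepsilon)/\tmix\to1$ for every $\varepsilon$. It has cutoff at $t_n$ with \emph{window} $w_n=o(t_n)$ if $\tmix(\varepsilon)=t_n+O(w_n)$ for every $\varepsilon$.

The relaxation time $\trel$ is the inverse of the spectral gap of $P$. The standard bound $\tmix(\varepsilon)\ge(\trel-1)\log(1/(2\varepsilon))$ shows that cutoff, with $\tmix\to\infty$, requires Peres' \emph{product condition} $\trel=o(\tmix)$; see \cite[Lemma 2.1]{DLP}. Examples of Aldous and Pak show that this condition is not sufficient in general \cite[Chapter 18]{LPW}.

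Throughout, $C$ denotes an absolute constant that may change from line to line, and a constant with subscripts depends only on them. In particular, no constant depends on $n$ or $\pi$.

\section{Radially symmetric random graph models}
\label{sec_results}

If $n=\binom N2$, a radially symmetric $\pi$ is a random graph on $N$ vertices in which the probability of a graph depends only on its number of edges. Constant ratios $\theta_k=\theta\le1$ give the Erd\H{o}s--R\'enyi model with edge probability $p=\theta/(1+\theta)$. For $\theta=1$, cutoff goes back to Aldous \cite{Aldous}, and its shape was found in \cite{DGM}. For general $\theta$, the lazy Metropolis chain has cutoff at $(1-p)n\log n$ with window $n$ by work of Diaconis and Ram \cite{DR}. Barta \cite{Barta} proved this by coupling, also for $\theta$ depending on $n$. He proposed the class of unimodal radially symmetric distributions as the object of study, but his theorems cover only constant ratios.

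Outside the product case, cutoff is known for Glauber dynamics of the mean-field Ising model at high temperature \cite{LLP,DLPmf} and of many high-temperature spin systems \cite{LS}. Jonasson \cite{Jonasson} expresses mixing times of mean-field models through the Hessian of a free energy. Pedrotti and Salez \cite{PS} bound the window of a continuous-time process through the Poincar\'e constants of its laws at all times, and hence under positive Bakry--\'Emery curvature. None of these hypotheses is part of the definition of Barta's class. There $\theta_k$ may jump arbitrarily from one level to the next, so that every coordinate can have an influence of order one on every other.

The level chain on its own is well understood. Ding, Lubetzky and Peres \cite{DLP} proved that the product condition characterizes cutoff for lazy birth and death chains. Chen and Saloff-Coste \cite{CSC} expressed the location and window through hitting times, and Basu, Hermon and Peres \cite{BHP} extended the criterion to trees. But $(X_t)$ can mix much later than $(S_t)$; see Remark \ref{rem_worst}. Our results concern $(X_t)$. The first says that the Erd\H{o}s--R\'enyi cutoff is universal among unimodal log-concave targets.

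\begin{theorem}
\label{thm_lc}
Let $\pi$ be radially symmetric, unimodal and log-concave, and let $p:=E_\pi S/n$. The lazy Metropolis chain satisfies, for all $\varepsilon\in(0,1)$,
$$
\Big|\,\tmix(\varepsilon)-(1-p)\,n\log\frac{n^2}{1+np}\,\Big|\le C_\varepsilon\, n .
$$
\end{theorem}

\begin{corollary}
Let $n=\binom N2$ and let $\Psi_n$ be any convex non-decreasing real function on $\{0,\dots,n\}$. Give each graph with $k$ edges probability proportional to $e^{-\Psi_n(k)}$, and let $p_n$ be the mean edge density. The lazy Metropolis chain for this model has cutoff with window $n$. If $\inf p_n>0$, the cutoff is at $(1-p_n)n\log n$.
\end{corollary}

\noindent{\bfseries Proof of the Corollary.} The ratios $\theta_k=e^{\Psi_n(k)-\Psi_n(k+1)}$ are non-increasing and at most one. Thus $p_n\le1/2$, and the time in Theorem \ref{thm_lc} is at least $\frac12n\log n$. It equals $(1-p_n)n\log n+O(n)$ when $\inf p_n>0$. $\Box$

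\medskip
Linear $\Psi_n$ gives both cutoff theorems of \cite{Barta}, for fixed and for varying $\theta$.

Without log-concavity, the mean density no longer determines the mixing time. Fix a reference level $m$ and define
$$
\tau:=\min\{t\ge0:S_t=m\},\qquad h_k:=E_k\tau,\qquad \sigma^2:=\Var_0\tau+\Var_n\tau,
$$
\begin{equation}
\label{def_z}
v_k:=\frac{k(n-k)}{n},\qquad z_k:=\frac{v_k}{\sqrt{1+v_kv_m/n}},\qquad \ell_k:=2n\log\max\{1,z_k\}.
\end{equation}
For the Metropolis chain of a unimodal $\pi$, set $\theta_n:=0$ and
\begin{equation}
\label{def_T}
g_k:=E_k\sum_{t<\tau}(1+\theta_{S_t}),\qquad T_k:=h_k+\Big(1-\frac mn\Big)(\ell_k-g_k)^+ .
\end{equation}
Both $h_k$ and $g_k$ are explicit finite sums, by (\ref{green}) below. The first term of $T_k$ is the time needed to reach level $m$. The second is the further time needed to forget the initial positions of the ones.

\begin{theorem}
\label{thm_main}
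Consider the lazy Metropolis chain for any unimodal radially symmetric $\pi$, and let $m$ be the smallest median of $\nu$.

{\rm(a)} For every $x$, with $k=S(x)$, and every $\varepsilon\in(0,1)$,
$$
|t_x(\varepsilon)-T_k|\le C_\varepsilon\min\Big\{n+\sigma,\ \trel+\sqrt{\trel T_k}\Big\}.
$$

{\rm(b)} For a sequence of such chains with $n\to\infty$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] there is cutoff;
\item[\rm(ii)] $\trel=o(\tmix)$;
\item[\rm(iii)] $\sigma=o(n\log n+h_0+h_n)$.
\end{enumerate}
When they hold, the cutoff is at $\max_kT_k$, and both $n+\sigma$ and $\sqrt{\trel\tmix}$ are windows.
\end{theorem}

Both theorems come from a reduction to one dimension that needs only radial symmetry. Let $M_0:=1$ and
\begin{equation}
\label{def_M}
M_{t+1}:=M_t\cdot\begin{cases}1-1/S_t&\text{if }S_{t+1}=S_t-1,\\ 1-1/(n-S_t)&\text{if }S_{t+1}=S_t+1,\\ 1&\text{if }S_{t+1}=S_t.\end{cases}
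\end{equation}
For the level chain started at $k$ and for $\alpha>0$, define the stopping time
$$
\zeta_\alpha:=\min\{t\ge0: S_t=m,\ z_kM_t\le\alpha\}.
$$
It is almost surely finite, because a step into level $0$ sets $M_t$ to zero.

\begin{theorem}
\label{thm_stop}
Consider any flip chain for any radially symmetric $\pi$, and let $m$ be a median of $\nu$. For every $x$, with $k=S(x)$, every $t\ge0$ and every $\varepsilon\in(0,1)$,
$$
P_k\{\zeta_1>t+C_\varepsilon\trel\}-\varepsilon\ \le\ d_x(t)\ \le\ P_k\{\zeta_1>t-C_\varepsilon\trel\}+\varepsilon .
$$
\end{theorem}

Sections \ref{sec_lower} and \ref{sec_upper} prove Theorem \ref{thm_stop}. As in the two-coordinate chains of \cite{LLP,Barta}, we follow the overlap of $X_t$ with $X_0$. Instead of coupling two such chains, we condition on the whole path of levels, after which the overlap no longer depends on the ratios $\theta_k$. Sections \ref{sec_location} and \ref{sec_lc} prove Theorems \ref{thm_main} and \ref{thm_lc}. Section \ref{sec_gibbs} treats the Gibbs sampler, and Section \ref{sec_example} shows that (ii) does not imply (i) under radial symmetry alone.

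\section{Lower bound}
\label{sec_lower}

In this section and the next, $P$ is any flip chain and $m$ is any level, unless stated otherwise. The starting state is $x$, with $k=S(x)$, and $t\ge0$, $u\ge1$ are integers.

\subsection{Properties of the level chain}

We begin with some hitting time estimates. They are standard in nature (compare \cite{AF,DLP,CSC,BHP}), and we include proofs in the form we need.

For $i,j\ne m$, let $L_j$ be the number of times $t<\tau$ with $S_t=j$, and let $G(i,j):=E_iL_j$. The matrix $G$ is the inverse of the restriction of $I-Q$ to the levels other than $m$. It is self-adjoint with respect to $\nu$, and by laziness its eigenvalues are at least one. Let $\kappa$ be the largest. We have $G(i,j)=0$ if $m$ lies between $i$ and $j$. For $i,j>m$, the gambler's ruin formula gives
\begin{equation}
\label{green}
G(i,j)=\nu(j)R(i\wedge j),\qquad R(i):=\sum_{l=m+1}^{i}\frac1{\nu(l)Q(l,l-1)},
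\end{equation}
and the mirror image of this formula holds below $m$. The Dirichlet form of $Q$ is $\cE(f):=\sum_{l\ge1}\nu(l)Q(l,l-1)(f(l)-f(l-1))^2$.

\begin{prop}
\label{prop_bd}
The level chain has the following properties.
\begin{enumerate}
\item[\rm(a)] $E_\nu\tau\le\kappa$, and $E_\nu f^2\le\kappa\,\cE(f)$ whenever $f(m)=0$. If $m$ is a median, then $\kappa\le2\trel$.
\item[\rm(b)] $\|Q^u(m,\cdot)-\nu\|\le\sqrt{\kappa/u}$.
\item[\rm(c)] $P_k\{\tau\le t,\ S_i\ne m\text{ for all }i\in[t,t+2u]\}\le2\kappa/u$.
\item[\rm(d)] $\Var_k\sum_{t<\tau}f(S_t)\le4\Var_k\tau$ whenever $0\le f\le2$. Also $\kappa\le1+\sigma$.
\item[\rm(e)] $\Var_k\tau\le\min\{\sigma^2,\,2\kappa h_k\}$.
\end{enumerate}
\end{prop}

\noindent{\bfseries Proof.} (a) We have $E_\nu\tau=\langle1,G1\rangle_\nu\le\kappa$. The second claim is the variational formula for $1/\kappa$. Equality holds in it for some $f\neq0$ supported on one side of $m$. If $m$ is a median, that side has mass at most $1/2$, so Cauchy--Schwarz gives $E_\nu f^2\le2\Var_\nu f\le2\trel\cE(f)$.

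(b) We use the identity $\sum_{i\ge0}\big(Q^i(m,m)/\nu(m)-1\big)=E_\nu\tau$ from \cite[Lemma 2.11]{AF}. Since $Q$ is lazy and reversible, the terms are non-negative and non-increasing. Hence
$$
4\|Q^u(m,\cdot)-\nu\|^2\le Q^{2u}(m,m)/\nu(m)-1\le\kappa/(2u).
$$

(c) By the strong Markov property we may take $k=m$. A stationary chain shifted by $\tau$ is a chain started at $m$. If $\tau\le u$ and the stationary chain visits $m$ during $[t+u,t+2u]$, then the shifted chain visits $m$ during $[t,t+2u]$. Each of the two conditions fails with probability $P_\nu\{\tau>u\}\le\kappa/u$.

(d) Suppose that $k>m$; the other side is symmetric. The Markov property gives
$$
E_kL_iL_j=G(k,i)G(i,j)+G(k,j)G(j,i)-1_{\{i=j\}}G(k,i).
$$
For $m<i<j$ we have $G(j,i)=G(i,i)\ge G(k,i)$, so $\Cov_k(L_i,L_j)\ge0$. This proves the first claim, because the sum in question is $\sum_jf(j)L_j$ and $\tau=\sum_jL_j$. For $k=n$, the same formula and (\ref{green}) give
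$$
\Cov_n(L_i,L_j)=G(i,j)G(j,i)-1_{\{i=j\}}G(i,i).
$$
Adding the contributions of the two sides of $m$, we get $\sigma^2=\tr(G^2-G)\ge\kappa(\kappa-1)$.

(e) For $l\ne m$, let $l'$ be the neighbor of $l$ in the direction of $m$. Let $J_l$ consist of $l$ and the levels beyond it as seen from $m$, and let $\tau_l$ be the exit time from $J_l$. Started at $l$, the chain spends on average $\nu(j)/(\nu(l)Q(l,l'))$ steps at $j\in J_l$ before $\tau_l$. Since $\tau_l^2\le2\sum_{t<\tau_l}(\tau_l-t)$, we obtain
\begin{equation}
\label{passage}
e_l:=E_l\tau_l=\frac{\nu(J_l)}{\nu(l)Q(l,l')},\qquad
E_l\tau_l^2\le2e_l\sum_{j\in J_l}\frac{\nu(j)}{\nu(J_l)}E_j\tau_l .
\end{equation}
The last sum is at most $\langle1_{J_l},G1_{J_l}\rangle_\nu/\nu(J_l)\le\kappa$. Under $P_k$, the time $\tau$ is a sum of independent passage times from $l$ to $l'$, with $l$ running from $k$ towards $m$. Both bounds follow. $\Box$

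\subsection{Conditioning on the levels}

Let $\cS$ be the sigma algebra generated by the whole sequence $(S_t)_{t\ge0}$. Given $\cS$, the chain $(X_t)$ flips a uniformly chosen one at each downward step and a uniformly chosen zero at each upward step.

A multilinear polynomial $\varphi$ is \emph{harmonic} if $\sum_i\partial_i\varphi=0$. Suppose that it is also homogeneous of degree $r$. Then $\sum_iy_i\partial_i\varphi=r\varphi$ and $\sum_i(1-y_i)\partial_i\varphi=-r\varphi$. So the average of $\varphi$ after a step from a state $y$ of level $j$ is
\begin{equation}
\label{harmonic}
\Big(1-\frac rj\Big)\varphi(y)\quad\text{(downward)},\qquad
\Big(1-\frac r{n-j}\Big)\varphi(y)\quad\text{(upward)}.
\end{equation}
The factors in (\ref{def_M}) are those for $r=1$. Our distinguishing statistic is the centered overlap
$$
D(y):=\sum_i\Big(x_i-\frac kn\Big)y_i ,
$$
which is harmonic and satisfies $D(x)=v_k$. We control its variance by negative correlation, as is usual for exclusion processes; see for example \cite{Salez}.

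\begin{prop}
\label{prop_moments}
We have $E_x[D(X_t)\mid\cS]=v_kM_t$ and
$$
\Var_x[D(X_t)\mid\cS]\le v_kM_t+2v_kv_{S_t}/n .
$$
\end{prop}

\noindent{\bfseries Proof.} The mean is given by (\ref{harmonic}). Work conditionally on $\cS$. A downward step from level $j$ multiplies the probability that a given coordinate is one by $1-1/j$. It multiplies the probability that two given coordinates are both one by $1-2/j\le(1-1/j)^2$. Upward steps act in the same way on zeros. By induction, distinct coordinates of $X_t$ have non-positive covariance.

We may assume $0<k<n$, since otherwise $D=0$. Let $A$ be the smaller of the sets $\{i:x_i=1\}$ and $\{i:x_i=0\}$. Then $|A|\le2v_k$ and $\pm D(y)=\sum_{i\in A}y_i-|A|S(y)/n$. By symmetry, all coordinates in $A$ have the same mean $q=S_t/n\pm v_kM_t/|A|$. Since $q\mapsto q(1-q)$ is $1$-Lipschitz on $[0,1]$, the variance is at most $|A|q(1-q)\le|A|v_{S_t}/n+v_kM_t$. $\Box$

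\begin{prop}
\label{prop_lower}
For $\alpha\ge1$,
$$
d_x(t)\ge P_k\{\zeta_\alpha>t+u\}-\frac{20}{\alpha}-\frac{\kappa}{u}.
$$
\end{prop}

\noindent{\bfseries Proof.} Put $V:=v_kv_m/n$. Let $\xi$ be the first time at or after $t$ at which the level is $m$, and let
$$
F:=\Big\{\xi\le t+u,\ D(X_\xi)\le\frac\alpha2\sqrt{1+V}\Big\}.
$$
This event depends only on $(X_i)_{i\ge t}$, so $d_x(t)\ge P_\pi(F)-P_x(F)$.

Under $P_\pi$, the state $X_\xi$ is uniform on level $m$. Thus $D(X_\xi)$ is a centered hypergeometric variable with variance $v_kv_m/(n-1)\le2V$. By Chebyshev's inequality and Proposition \ref{prop_bd}(a), $P_\pi(F)\ge1-\kappa/u-8/\alpha^2$.

Under $P_x$, consider the event $\{\xi\le t+u<\zeta_\alpha\}$, which belongs to $\cS$. On it, $\mu:=v_kM_\xi>\alpha\sqrt{1+V}$. Proposition \ref{prop_moments} applies at the $\cS$-measurable time $\xi$, and gives on this event
$$
P_x(F\mid\cS)\le\frac{4(\mu+2V)}{\mu^2}\le\frac4\alpha+\frac8{\alpha^2}.
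$$
Hence $P_x(F)\le P_k\{\zeta_\alpha\le t+u\}+12/\alpha$. $\Box$

\section{Upper bound}
\label{sec_upper}

We now show that $z_kM_t$ also bounds from above the distance to uniformity within level $m$. A coupling does this when $v_kv_m\le n$. Otherwise we use the harmonic analysis of a single level, in the manner of Diaconis and Shahshahani \cite{DS}. We need one known fact \cite[Section 3.1]{FM}: every function on level $k$ is the restriction of a harmonic multilinear polynomial of degree at most $\min\{k,n-k\}$.

\subsection{Mixing within a level}

Let $M_t^*\in[0,1]$ be the product (\ref{def_M}) computed along the reversed path $S_t,\dots,S_0$. Multiplying the identity $v_j(1-\frac1j)=v_{j-1}(1-\frac1{n-j+1})$ along the path gives
\begin{equation}
\label{reverse}
v_kM_t=v_{S_t}M_t^*\le v_{S_t}.
\end{equation}
Let $U_j$ be the uniform distribution on level $j$.

\begin{prop}
\label{prop_level}
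On the event $\{S_t=m\}$ we have $\|P_x(X_t\in\cdot\mid\cS)-U_m\|\le2z_kM_t$.
\end{prop}

\noindent{\bfseries Proof.} Fix the path $S_0,\dots,S_t$, and let $K$ be the resulting kernel from level $k$ to level $m$. Then $U_kK=U_m$. Again put $V:=v_kv_m/n$.

Suppose first that $V\le1$. Take two distinct states of level $j$ that differ by a transposition of coordinates. At a downward step, with probability $1/j$ we remove from each the one that it does not share with the other, and they merge. Otherwise we remove the same shared one from both, and they still differ by a transposition. Upward steps are coupled in the same way using zeros. The probability of not having merged by time $t$ is $M_t$. A sample from $U_k$ is on average $v_k$ transpositions away from $x$, so
$$
\|K(x,\cdot)-U_m\|\le v_kM_t\le\sqrt2\,z_kM_t .
$$

Now let $V>1$. The adjoint $K^*$ of $K$ with respect to $U_k$ and $U_m$ is the kernel of the reversed path. By permutation symmetry, all diagonal entries of $KK^*$ are equal. Cauchy--Schwarz therefore gives
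$$
4\|K(x,\cdot)-U_m\|^2\le\sum_y\frac{K(x,y)^2}{U_m(y)}-1=\tr(KK^*)-1 .
$$
By (\ref{harmonic}), $KK^*$ multiplies a homogeneous harmonic polynomial of degree $r\le\min\{k,n-k\}$ by
$$
\beta_r:=\prod\Big(1-\frac rj\Big)\Big(1-\frac r{n-j+1}\Big),
$$
with one term for each crossing of an edge $\{j-1,j\}$ by the path. If the path leaves $[r,n-r]$, one term is zero. If it does not, all factors are positive and Bernoulli's inequality applies to each. In both cases $0\le\beta_r\le\beta_1^r$. These polynomials span the functions on level $k$, and those of degree $r$ form a space of dimension at most $\binom nr$. So $\tr(KK^*)\le e^{n\beta_1}$. By (\ref{reverse}),
$$
n\beta_1=nM_tM_t^*=\frac{v_k^2M_t^2}{V}\le2(z_kM_t)^2 .
$$
We may assume $z_kM_t\le1/2$. Then $e^{n\beta_1}-1\le4(z_kM_t)^2$, and the claim follows. $\Box$

\begin{prop}
\label{prop_upper}
For $\alpha>0$,
$$
d_x(t+u)\le P_k\{\zeta_\alpha>t\}+2\alpha+\sqrt{\kappa/u}.
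$$
\end{prop}

\noindent{\bfseries Proof.} Given $\zeta_\alpha=i\le t$, the law of $X_i$ is within $2\alpha$ of $U_m$ by Proposition \ref{prop_level}. There remain $r:=t+u-i\ge u$ steps. Both $U_mP^r$ and $\pi$ are constant on levels, so $\|U_mP^r-\pi\|=\|Q^r(m,\cdot)-\nu\|$. Now apply the Markov property at time $i$ and Proposition \ref{prop_bd}(b). $\Box$

\subsection{Matching the two bounds}

Define a matrix on $\{1,\dots,n-1\}$ by $H(i,j):=E_i[M_1;S_1=j]$. It is non-negative and irreducible. Let $\lambda$ be its Perron eigenvalue, and let $\psi>0$ be a corresponding right eigenvector, extended by zero to levels $0$ and $n$. A step into either of these levels makes $M_1$ zero, so the row sums of $H$ are
\begin{equation}
\label{rowsum}
E_iM_1=1-\frac{a_i+b_i}{2n}\ge1-\frac1n .
\end{equation}
Thus $\lambda\ge1-1/n$. By (\ref{harmonic}), the non-constant function $(y_1-y_2)\psi(S(y))$ is an eigenfunction of $P$ with eigenvalue $\lambda$. Therefore
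\begin{equation}
\label{trel}
\lambda\le e^{-1/\trel}\qquad\text{and}\qquad\trel\ge n .
\end{equation}

\noindent{\bfseries Proof of Theorem \ref{thm_stop}.} Let $\alpha\ge1$ and $u\ge3\trel\log\alpha$. We claim that
\begin{equation}
\label{gap}
P_k\{\zeta_{1/\alpha}>\zeta_\alpha+3u\}\le\frac1\alpha+\frac{2\kappa}u .
\end{equation}
If $m\in\{0,n\}$, both stopping times equal $\tau$ by (\ref{reverse}). Otherwise restart the chain and the product (\ref{def_M}) at time $\zeta_\alpha$. It suffices to find, under $P_m$, a time $t\le3u$ with $S_t=m$ and $M_t\le\alpha^{-2}$. The process $\lambda^{-t}M_t\psi(S_t)/\psi(m)$ is a non-negative martingale started at one. With probability at least $1-1/\alpha$ it never exceeds $\alpha$. In that case $M_t\le\alpha\lambda^t\le\alpha^{-2}$ at every visit to $m$ with $t\ge u$. By Proposition \ref{prop_bd}(c), a visit in $[u,3u]$ occurs with probability at least $1-2\kappa/u$. This proves (\ref{gap}).

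Since $\zeta_\alpha\le\zeta_1\le\zeta_{1/\alpha}$, Propositions \ref{prop_lower} and \ref{prop_upper} now give
\begin{align*}
d_x(t)&\ge P_k\{\zeta_1>t+4u\}-21/\alpha-3\kappa/u,\\
d_x(t)&\le P_k\{\zeta_1>t-4u\}+3/\alpha+2\kappa/u+\sqrt{\kappa/u}.
\end{align*}
The second bound is trivial for $t<4u$. As $m$ is a median, $\kappa\le2\trel$. It remains to choose first $\alpha$ and then $u/\trel$ large in terms of $\varepsilon$. $\Box$

\section{Location of the cutoff}
\label{sec_location}

\subsection{Concentration of the stopping times}

By (\ref{rowsum}), the rate at which $M_t$ decays at level $j$ is governed by $\rho_j:=a_j+b_j$, for $0<j<n$. At the boundary we put $\rho_0:=1+a_0$ and $\rho_n:=1$. For the Metropolis chain of a unimodal $\pi$, this gives $\rho_j=1+\theta_j$ for all $j$.

In this subsection, $m$ is any level and $P$ is any flip chain with $\rho_j\ge\delta$ for all $j$, where $\delta\in(0,1]$. Fix a number $\bar\rho\in[\delta,2]$, which will play the role of the long-run average of $\rho_{S_t}$. Extending (\ref{def_T}), define
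\begin{equation}
\label{def_Tgen}
B_t:=\sum_{i<t}\rho_{S_i},\qquad g_k:=E_kB_\tau,\qquad T_k:=h_k+(\ell_k-g_k)^+/\bar\rho .
\end{equation}
To measure errors, set
$$
u_k:=\lfloor T_k-h_k\rfloor,\qquad\eta:=E_\nu|B_{u_k}-\bar\rho u_k|,\qquad w:=n+\kappa+\sqrt{\Var_k\tau}+\eta .
$$

\begin{prop}
\label{prop_conc}
For $\alpha>0$ and $\varepsilon\in(0,1)$ we have $P_k\{|\zeta_\alpha-T_k|>C_{\alpha,\varepsilon,\delta}\,w\}\le\varepsilon$. Consequently,
$$
|t_x(\varepsilon)-T_k|\le C_{\varepsilon,\delta}\,w .
$$
\end{prop}

\noindent{\bfseries Proof.} The second claim follows from the first. Indeed, take $u$ to be a large multiple of $w$, and apply Proposition \ref{prop_lower} with $\alpha$ large and Proposition \ref{prop_upper} with $\alpha$ small.

If $k\in\{0,n\}$, then $\zeta_\alpha=\tau$ and $T_k=h_k$, so the first claim is Chebyshev's inequality. Let $0<k<n$. Below, $A$ is a constant that is large in terms of $\alpha$, $\varepsilon$ and $\delta$.

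\emph{Step 1: the additive functional.} Put $t_0:=\lfloor T_k\rfloor$. Then
\begin{align*}
E_k|\tau+u_k-t_0|&\le\sqrt{\Var_k\tau}+1,\\
E_k|B_\tau-g_k|&\le2\sqrt{\Var_k\tau},\\
E_k|B_{\tau+u_k}-B_\tau-\bar\rho u_k|&\le\eta+2\kappa .
\end{align*}
The second line is Proposition \ref{prop_bd}(d). For the third, the law of $B_{\tau+u_k}-B_\tau$ does not depend on the initial distribution, so we may start from $\nu$. This variable differs from $B_{u_k}$ by at most $2\tau$, and $E_\nu\tau\le\kappa$. The increments of $B$ are at most $2$, and $g_k+\bar\rho u_k$ is within $2$ of $\max\{g_k,\ell_k\}$. Hence
\begin{equation}
\label{Bconc}
E_k\big|B_{t_0}-\max\{g_k,\ell_k\}\big|\le Cw .
\end{equation}

\emph{Step 2: the upper tail.} Define
$$
\Gamma_t:=\prod_{i<t}\Big(1-\frac{\rho_{S_i}}{2n}\Big),\qquad N_t:=M_t/\Gamma_t .
$$
By (\ref{rowsum}), and because $M_t=0$ at levels $0$ and $n$, the process $N_t$ is a non-negative martingale with $N_0=1$. From $e^{-y-y^2}\le1-y\le e^{-y}$ on $[0,1/2]$ we get
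\begin{equation}
\label{Gamma}
\exp\Big\{-\Big(1+\frac1n\Big)\frac{B_t}{2n}\Big\}\le\Gamma_t\le\exp\Big\{-\frac{B_t}{2n}\Big\}.
\end{equation}
Let $t:=t_0+\lceil Aw\rceil$. Outside an event of probability $C_\delta/A$, all of the following hold:
\begin{itemize}
\item $\tau\le t$, by Chebyshev's inequality;
\item $B_t\ge\ell_k+\delta Aw/2$, by (\ref{Bconc}) and $\rho_j\ge\delta$;
\item $N_t\le A$, by Markov's inequality;
\item the chain visits $m$ during $[t,t+2\lceil Aw\rceil]$, by Proposition \ref{prop_bd}(c).
\end{itemize}
Since $z_k\le e^{\ell_k/(2n)}$ and $w\ge n$, we then have $z_kM_t\le Ae^{-\delta A/4}\le\alpha$. As $M$ is non-increasing, $\zeta_\alpha\le t_0+3\lceil Aw\rceil$.

\emph{Step 3: the lower tail.} If $\ell_k\le g_k$, then $T_k=h_k$, and the bound $\zeta_\alpha\ge\tau$ is enough. So assume $\ell_k>g_k$, in which case $z_k=e^{\ell_k/(2n)}$. Let $t:=t_0-\lceil Aw\rceil$, which we may assume to be non-negative. By (\ref{Bconc}), we have $B_t\le\ell_k-\delta Aw/2$ outside an event of probability $C_\delta/A$. Since $\ell_k\le2n\log n$ and $n^{-1/n}\ge1/2$, it follows from (\ref{Gamma}) that
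\begin{equation}
\label{signal}
P_k\{z_k\Gamma_t<\Lambda\}\le C_\delta/A,\qquad\text{where }\Lambda:=\tfrac12e^{\delta A/4}.
\end{equation}
It remains to show that $N_i$ stays close to one as long as $z_k\Gamma_i\ge\Lambda$. Let $\mathcal F_i$ be generated by $S_0,\dots,S_i$. For $0<S_i<n$,
$$
\Var(M_{i+1}\mid\mathcal F_i)\le\frac{M_i^2}{2n}\Big(\frac1{S_i}+\frac1{n-S_i}\Big)=\frac{M_i^2}{2nv_{S_i}}\le\frac{M_i}{2nv_k},
$$
where the last step is (\ref{reverse}). At levels $0$ and $n$ the variance is zero. Using $\Gamma_{i+1}\ge\Gamma_i/2$ and $v_k\ge z_k$, we get
$$
\Var(N_{i+1}\mid\mathcal F_i)\le\frac{2N_i}{n\,z_k\Gamma_i}.
$$
Let $\xi$ be the first $i$ with $z_k\Gamma_i<\Lambda$ or $|N_i-1|\ge1/2$. Because $\Gamma_{i+1}\le(1-\frac\delta{2n})\Gamma_i$, this stopping time is bounded, and summing a geometric series gives $\sum_{i<\xi}(z_k\Gamma_i)^{-1}\le2n/(\delta\Lambda)$. Also $N_i\le3/2$ for $i<\xi$. Thus $E_k(N_\xi-1)^2\le6/(\delta\Lambda)$, and
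\begin{equation}
\label{Nconc}
P_k\{|N_\xi-1|\ge1/2\}\le24/(\delta\Lambda).
\end{equation}
Outside the events in (\ref{signal}) and (\ref{Nconc}), we have $z_k\Gamma_\xi<\Lambda\le z_k\Gamma_t$, so $t<\xi$. Then $z_kM_t>\Lambda/2\ge\alpha$, which implies $\zeta_\alpha>t$. $\Box$

\subsection{The unimodal Metropolis chain}

For the Metropolis chain, the drift of the levels identifies the average of $\rho_{S_t}$, however irregular the ratios are.

\begin{prop}
\label{prop_uni}
For the lazy Metropolis chain of a unimodal $\pi$ and any $m\le n/2$, the times (\ref{def_T}) satisfy
$$
|t_x(\varepsilon)-T_k|\le C_\varepsilon\big(n+\kappa+\sqrt{\Var_k\tau}\,\big).
$$
\end{prop}

\noindent{\bfseries Proof.} Put $\omega:=1-m/n\in[1/2,1]$. We apply Proposition \ref{prop_conc} with $\delta=1$ and $\bar\rho=1/\omega$, so only $\eta$ has to be bounded. The drift at level $j$ is
$$
\frac{(n-j)\theta_j-j}{2n}=\frac{\omega\rho_j-1}2-\frac{(j-m)\rho_j}{2n}.
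$$
Therefore
\begin{equation}
\label{drift}
\omega B_t-t=2(S_t-S_0-Z_t)+\frac1n\sum_{i<t}(S_i-m)\rho_{S_i},
\end{equation}
where $Z$ is a martingale with $Z_0=0$, bounded increments, and conditional variances at most one. Proposition \ref{prop_bd}(a), applied to $f(j)=j-m$, gives
\begin{equation}
\label{spread}
E_\pi(S-m)^2\le\kappa\,\frac{E_\pi S}{2n}\le\kappa .
\end{equation}
Take $t=u_k\le2n\log n$ in (\ref{drift}), starting from $\nu$. We obtain
$$
\eta\le4\big(n+\sqrt{u_k}+u_k\sqrt\kappa/n\big)\le C\big(n+\sqrt\kappa\log n\big)\le C(n+\kappa).\qquad\Box
$$

\noindent{\bfseries Proof of Theorem \ref{thm_main}.} Unimodality gives $\nu(j)\ge\nu(n-j)$ for $j\le n/2$, so the smallest median is at most $n/2$. By Proposition \ref{prop_bd}(d,e), the error in Proposition \ref{prop_uni} is at most $C_\varepsilon(n+\sigma)$. By (\ref{trel}) and Proposition \ref{prop_bd}(a,e), we also have $n\le\trel$, $\kappa\le2\trel$ and $\Var_k\tau\le4\trel T_k$. This proves (a).

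Let $T:=\max_kT_k$. Maximizing over $x$ in (a) gives
\begin{equation}
\label{worst}
|\tmix(\varepsilon)-T|\le C_\varepsilon\min\big\{n+\sigma,\ \trel+\sqrt{\trel T}\big\}.
\end{equation}
The number $z_k$ increases with $v_k$, and $m/2\le v_m\le m$. Hence, for any $m\le n/2$,
\begin{equation}
\label{lmax}
\max_k\ell_k=\ell_{\lfloor n/2\rfloor}=n\log\frac{n^2}{m+1}+O(n).
\end{equation}
Since $g_k\le2h_k$, we have $\max\{h_k,\ell_k/2\}\le T_k\le h_0+h_n+\ell_k$. So $T$ has the same order as $n\log n+h_0+h_n$.

By (\ref{worst}), condition (iii) implies (i). We recalled in the introduction that (i) implies (ii). Under (ii), the bound (\ref{worst}) gives $\trel=o(T)$, and then $\sigma^2\le8\trel T=o(T^2)$, which is (iii). The location and the two windows can be read off from (\ref{worst}). $\Box$

\section{Log-concave distributions}
\label{sec_lc}

\noindent{\bfseries Proof of Theorem \ref{thm_lc}.} The ratios $\nu(j+1)/\nu(j)=\theta_j(n-j)/(j+1)$ decrease in $j$, and are at most one at $j=\lfloor n/2\rfloor$. We apply Proposition \ref{prop_uni} with $m\le n/2$ equal to the smallest \emph{mode} of $\nu$. Comparing $\nu(m)$ with its neighbors and using the monotonicity of $\theta$, we get
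\begin{equation}
\label{theta_bounds}
\theta_j\le\frac{m+1}{n-m}\quad(j\ge m),\qquad\theta_j\ge\frac m{n-m+1}\quad(j<m).
\end{equation}
Put $\omega:=1-m/n$, $s:=\lceil\sqrt{m+1}\,\rceil$ and $t_*:=\omega n\log\frac{n^2}{m+1}$.

\emph{Step 1: mean hitting times.} For $l\ne m$ write $d:=|l-m|$ and $q_l:=\nu(J_l)/\nu(l)$, so that $e_l=q_l/Q(l,l')$ in (\ref{passage}). The ratio of consecutive masses decreases as we move away from $m$. Bounding $q_l$ by a geometric series and using (\ref{theta_bounds}), we find
\begin{align*}
q_l&\le\frac{(n-m)(l+1)}{(n+1)d},& Q(l,l')&=\frac l{2n}&&(l>m),\\
q_l&\le\frac{m(n-l+1)}{(n+1)d},& Q(l,l')&\ge\frac{(n-l)m}{2n(n-m+1)}&&(l<m).
\end{align*}
In both cases,
$$
q_l\le1+\frac{s^2}d,\qquad Q(l,l')\ge\frac{s^2}{16n},\qquad e_l\le\frac{2\omega n}d+\frac{Cn}{d^2}.
$$
For $d<s$, bound each mass at distance less than $s$ by $\nu(l)$, and apply the first of these inequalities at distance $s$ to any remaining tail. This gives $q_l\le2s+1$. So with $d_*:=\max\{d,s\}$ we have, for all $l\ne m$,
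\begin{equation}
\label{qe}
q_l\le1+2s^2/d_*,\qquad e_l\le Cn/d_* .
\end{equation}
Summing $e_l$ separately over $d\le s$ and $d>s$ yields
\begin{equation}
\label{hbound}
h_k\le2\omega n\log(n/s)+Cn\le t_*+Cn\qquad\text{for all }k .
\end{equation}

\emph{Step 2: the window.} Both bounds in (\ref{qe}) are non-increasing in $d$. Hence $E_j\tau_l\le C(|j-l|+1)n/d_*$ for $j\in J_l$, and
$$
\sum_{j\in J_l}(|j-l|+1)\nu(j)=\sum_{i\in J_l}\nu(J_i)\le(1+2s^2/d_*)\,\nu(J_l).
$$
Inserting this into (\ref{passage}) and summing over $l$, we get
$$
\sigma^2\le Cn^2\sum_{d\ge1}\Big(\frac1{d_*^2}+\frac{s^2}{d_*^3}\Big)\le Cn^2 .
$$
By Proposition \ref{prop_bd}(d), also $\kappa\le Cn$. Proposition \ref{prop_uni} now gives
\begin{equation}
\label{lc_each}
|t_x(\varepsilon)-T_k|\le C_\varepsilon n\qquad\text{for every }x .
\end{equation}

\emph{Step 3: the location.} We have $T_k=\max\{h_k,\ \omega\ell_k+\Delta_k\}$, where
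$$
\Delta_k:=h_k-\omega g_k=E_k\sum_{i<\tau}(1-\omega\rho_{S_i}).
$$
By (\ref{theta_bounds}), $\omega\rho_j\ge1-2/n$ for $j<m$, and $\omega\rho_j\le1+1/n$ for $j\ge m$. Thus $\Delta_k\le2h_k/n$ for $k<m$, and $\Delta_k\ge-h_k/n$ for $k\ge m$. For $k\ge m$, the sum in (\ref{drift}) is non-negative up to time $\tau$, so optional stopping gives $\Delta_k\le2(k-m)\le2n$.

Together with (\ref{lmax}) and (\ref{hbound}), the upper bounds on $\Delta_k$ show that $T_k\le t_*+Cn$ for all $k$. The lower bound shows that $T_{\lfloor n/2\rfloor}\ge t_*-Cn$. Hence $|\tmix(\varepsilon)-t_*|\le C_\varepsilon n$.

Finally, (\ref{spread}) and $\kappa\le Cn$ give $|m-np|\le C\sqrt{np}$. So $(1+m)/(1+np)$ is bounded above and below by absolute positive constants, and $|\omega-(1-p)|\le C/\sqrt n$. Replacing $m$ by $np$ therefore changes $t_*$ by at most $Cn$. $\Box$

\begin{remark}
\label{rem_worst}
It is left open in \cite[Section 5]{Barta} whether the all-zeros or the all-ones state is a worst start. For the Erd\H{o}s--R\'enyi model with $\theta\le1$, the all-ones state $\underline1$ is. Let $K_i$ be the non-lazy Metropolis update of coordinate $i$. These kernels preserve $\pi$ and commute with each other, hence with $P$. Their product over $\{i:x_i=0\}$ sends $\underline1$ to $x$. It therefore sends $P^t(\underline1,\cdot)$ to $P^t(x,\cdot)$, and $d_x(t)\le d_{\underline1}(t)$ for all $t$.

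For other log-concave targets, neither extreme need be worst. Take $\theta_j=1$ for $j<n/4$ and $\theta_j=1/n$ for $n/4\le j<n$. For large $n$ we have $q_l\le2$ and $e_l\le16$ for all $l\ne m$. By (\ref{lc_each}), the chain mixes in $O(n)$ steps from both extremes. By Proposition \ref{prop_bd}(b), the level chain does so from every start. Yet $\tmix(\varepsilon)=\frac34n\log n+O(n)$ by Theorem \ref{thm_lc}.
\end{remark}

\section{Metropolis vs.\ Gibbs}
\label{sec_gibbs}

The lazy Gibbs sampler is the flip chain with $a_k=\theta_k/(1+\theta_k)$ and $b_k=1/(1+\theta_{k-1})$. For constant ratios it differs from the Metropolis chain only in its amount of laziness \cite[Section 6]{Barta}. That relation is lost for general ratios, but the criterion for cutoff survives.

\begin{theorem}
\label{thm_gibbs}
Fix $\delta\in(0,1]$. Consider a flip chain for any radially symmetric $\pi$, with $a_j+b_j\ge\delta$ for $0<j<n$. Let $m$ be a median of $\nu$, and define $T_k$ by (\ref{def_Tgen}) with $\bar\rho=\sum_j\nu(j)\rho_j$. Then for every $x$, with $k=S(x)$,
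$$
|t_x(\varepsilon)-T_k|\le C_{\varepsilon,\delta}\big(\trel+\sqrt{\trel T_k}\,\big).
$$
A sequence of such chains with $n\to\infty$ has cutoff if and only if $\trel=o(\tmix)$.
\end{theorem}

\noindent{\bfseries Proof.} Under $P_\nu$, the covariance of $\rho_{S_i}$ and $\rho_{S_j}$ is at most $(1-1/\trel)^{|i-j|}$, since $\rho$ takes values in $[0,2]$. Thus $\eta^2\le\Var_\nu B_{u_k}\le2\trel T_k$. The other terms of $w$ are bounded as in the proof of Theorem \ref{thm_main}, and Proposition \ref{prop_conc} gives the estimate. Maximizing over $x$ shows that the product condition is sufficient for cutoff. We already know that it is necessary. $\Box$

\begin{remark}
The theorem covers the lazy Gibbs sampler of every unimodal $\pi$, with $\delta=1/2$. Without unimodality, it covers both samplers whenever the ratios $\theta_k$ are uniformly bounded above, or uniformly bounded away from zero.
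\end{remark}

\section{Distributions that are not unimodal}
\label{sec_example}

The hypothesis of Theorem \ref{thm_gibbs} fails when $\pi$ has a sharp peak at an interior level. The product condition can then give the wrong answer. The mechanism is that of Pak's example \cite[Chapter 18]{LPW}: a rare event mixes the chain at once.

\begin{prop}
There is a sequence of radially symmetric distributions whose lazy Metropolis chains satisfy $\trel=o(\tmix)$ and have no cutoff.
\end{prop}

\noindent{\bfseries Proof.} Let $n$ be a large multiple of four, and put $m:=3n/4$ and $W:=n^{2n}$. Give each state of level $j$ the unnormalized mass
$$
\begin{cases}(2n)^{m-1-j}&\text{if }j<m,\\ W&\text{if }j=m,\\ n\log n&\text{if }j=m+1,\\ 1/n&\text{if }j>m+1.\end{cases}
$$
The total mass off level $m$ is at most $(4n)^n$, so $m$ is the median. Before normalization, $\nu(l)Q(l,l-1)\ge1/(2n^2)$ for all $l\ge1$. By (\ref{passage}), the row sums $h_k$ of $G$, and hence also $\kappa$, are at most $2n^3(4n)^n$. Moreover,
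$$
Q(m,m+1)=\frac{n\log n}{8W},\qquad Q(m,m-1)=\frac3{8W}.
$$
So from any start, the expected time spent off level $m$ before time $W$ is $o(W)$.

Fix $c\in(0,3/4)$. With probability tending to one, uniformly in the start, the chain makes $(c/8+o(1))n\log n$ upward excursions from $m$ by time $cW$. Each reaches $m+2$ with probability at most $1/(n^2\log n)$, so with probability tending to one none does. Each then multiplies $M$ by $(1-\frac1{n-m})(1-\frac1{m+1})=\exp\{-(16/3+o(1))/n\}$. Together they contribute the factor
\begin{equation}
\label{upfactor}
n^{-2c/3+o(1)} .
\end{equation}
In particular, $\max_kE_kM_{\lfloor cW\rfloor}\to0$.

We deduce that $\trel=o(W)$. Let $f$ be a non-constant eigenfunction of $P$, with eigenvalue $\beta\ge0$. If $f$ is constant on levels, then $1-\beta\ge1/\kappa$, by Proposition \ref{prop_bd}(a) applied to $f-f(m)$. Otherwise choose two states, differing by a transposition, that maximize the difference of the values of $f$. The coupling in the proof of Proposition \ref{prop_level} gives $\beta^t\le\max_kE_kM_t$. Since $c$ can be arbitrarily small, the claim follows.

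Starting at level $m$, there is no downward excursion by time $cW$ with probability at least $e^{-3c/8}-o(1)$. As $z_m$ has order $\sqrt n$ and $2c/3<1/2$, it follows from (\ref{upfactor}) that
$$
P_m\{\zeta_1>cW\}\ge e^{-3c/8}-o(1).
$$
On the other hand, $Q(j,j-1)\ge2Q(j,j+1)$ for $0<j<m$. So each downward excursion reaches level $0$ with probability at least $1/2$, and this sets $M$ to zero. Hence
$$
\max_kP_k\{\zeta_1>cW\}\le e^{-3c/16}+o(1).
$$
By Theorem \ref{thm_stop} and $\trel=o(W)$, for every $c\in(0,3/4)$,
$$
e^{-3c/8}-o(1)\le d(\lfloor cW\rfloor)\le e^{-3c/16}+o(1).
$$
Thus $\tmix\ge W/2$ for large $n$, and the product condition holds. But $d$ stays bounded away from both zero and one on $[W/4,W/2]$, so there is no cutoff. $\Box$

\end{document}
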